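# A Direct Proof of the Complexity of Partial-Program Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý, Chatterjee, Henzinger, Radhakrishna and Singh stated that resolving a partial concurrent program, subject to safety and a bound on the limit-average cost, is NEXP-complete for both nondeterministic and probabilistic schedulers. We give a short proof for inputs in which transitions may be written as indexed families. It uses no games and no previously known hard problem, and the hard instances have one thread with one location. Some succinct notation of this kind is needed. When transitions are listed individually, we show that the problem is PSPACE-complete for nondeterministic schedulers, in agreement with an erratum to the original paper, and EXP-complete for probabilistic schedulers. For such inputs, the original statement is therefore equivalent to PSPACE = NEXP.

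## 1 Introduction

In partial-program synthesis, a programmer leaves some decisions open and a tool makes them. Černý et al. [3] introduced a quantitative version, in which the completed program must be safe and must also perform well under a given cost model. Their main complexity result [3, Theorem 5] states that the decision problem is NEXP-complete. They do not fix an input encoding, and the complexity depends on it.

**Motivating example.** Consider a location with the outgoing transitions

```
for v in 1..N, a in {0,1}:   when x = v do y := a
```

To make this location deterministic, the synthesizer keeps one transition for each $v$. It thus chooses an arbitrary table of $N$ bits, although both the text and the variables occupy only $O(\log N)$ bits. We call such a description *indexed*. A description that writes out every transition is *listed*.

**The role of the encoding.** The reduction in [3, Figure 4] has one choice statement and one array cell for each variable of a succinct 3-SAT formula, and there may be exponentially many such variables. If the choices are listed, the reduction is not polynomial. If they are indexed, the array still takes exponentially many bits, whereas the upper bound in [3] needs states of polynomial length. A brief erratum [4] replaces NEXP by PSPACE, without giving a proof or distinguishing the two kinds of scheduler.

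**Results.** We prove that the problem is complete for the following classes.

| Transitions | Nondeterministic scheduler | Probabilistic scheduler |
|---|---|---|
| Indexed (Theorem 2) | NEXP | NEXP |
| Listed (Theorem 3) | PSPACE | EXP |

The first row is the statement of [3] with an explicit encoding, and Section 3 contains its whole proof. We do not prove NEXP-hardness for listed inputs: by the second row, that would collapse complexity classes.

**The simplification.** The lower bound in [3] relies on the hardness of succinct 3-SAT, a circuit evaluator inside the program, and an interleaving of two threads. Ours starts from the definition of NEXP. The table in the example holds a computation, and the program merely remembers its last four lookups. The upper bound in [3] passes through imperfect-information stochastic games. We keep its guess-and-check idea, but guess the program itself. The only theorem that Section 3 imports is the textbook solution of Markov decision processes, which [3] imports as well.

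**Related work.** Checking a computation table locally goes back to Cook [7]. Obtaining NEXP-hardness by querying an exponentially large strategy at a few points is familiar from Peterson and Reif [13] and from Bernstein, Zilberstein and Immerman [1]. Related hardness proofs exist for dependency quantified Boolean formulas [6] and for finite-domain function synthesis [8]. Our contribution is to realize this idea with a single family of transitions. A PSPACE-completeness result for resolving partial programs under information-flow bounds appears in [2]. Our EXP lower bound adapts the simulation of time by alternating space [5], with the scheduler in place of the universal player. Randomness plays a similar role in probabilistic planning [11].

## 2 The Quantitative Synthesis Problem

We recall the model of [3] and specify how its instances are written.

### 2.1 Partial programs

*Threads.* A thread has finitely many locations, and local, global and input variables over finite domains, with an initial location and valuation. A transition $(q,g,\mathit{op},q')$ is *enabled* at location $q$ when its guard $g$ holds. Taking it performs the simultaneous assignment $\mathit{op}$ and moves the thread to $q'$.

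*Allowed programs.* A *partial program* $M$ is a finite set of threads sharing their global variables. An *allowed program* keeps a subset of the transitions, so that it has exactly one enabled transition at every location and valuation at which $M$ has at least one. Remark 2 covers the reading "at most one".

### 2.2 The performance model

The performance model $W$ is a deterministic finite automaton with rational costs on its edges. Thread transitions are labelled with letters of $W$. When a transition is taken, $W$ reads its label and charges the corresponding cost.

### 2.3 The partial program resolution problem

*Executions.* Environment steps and thread steps alternate. In an environment step, which costs $0$, a finite-memory scheduler selects an active thread, and that thread's input variables receive new values. A thread is *active* if some input enables one of its transitions. The selection is either nondeterministic or made with rational probabilities. In a thread step, the selected thread takes its enabled transition. An execution that cannot continue returns to the initial state at cost $0$.

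*Values.* A program, a scheduler and $W$ together form a finite Markov decision process (MDP). A *policy* chooses the inputs as a function of the history, and also resolves the scheduler's choices if these are nondeterministic. Given a set $B$ of bad states, an execution has cost $\infty$ if it visits $B$. Otherwise its cost is the limit superior of its average step costs. The *value* of a program is the supremum of the expected cost over all policies. In particular, the value is $\infty$ exactly when $B$ is reachable.

*The decision problem.* Given $M$, a scheduler, $W$, $B$ and a rational $\lambda$, decide whether some allowed program has value at most $\lambda$.

*Encodings.* Threads, locations, variables and $W$ are written out, and numbers are in binary. A state therefore has polynomially many bits. We assume that guards, assignments, scheduler moves and membership in $B$ can be evaluated in polynomial time. The lower bounds use only Boolean operations, constants, comparisons and addition of $\pm1$.

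In a *listed* instance, each transition is written out. An *indexed* instance may also contain a transition with indices that range over finite integer intervals. It abbreviates all transitions obtained by substituting constants for the indices, and each of these is kept or removed separately. Indexing changes neither the semantics nor the notion of an allowed program.

## 3 Complexity of Partial-Program Resolution

We use the following standard result.

**Theorem 1 ([9,12]).** *For an explicitly given finite MDP with rational probabilities and costs, the maximal expected limit-average cost from a given state can be computed in polynomial time.*

This holds with the limit superior inside the expectation, because a stationary policy is optimal for that objective too [10].

**Theorem 2.** *For indexed instances, the partial-program resolution decision problem is NEXP-complete, both for nondeterministic and for probabilistic schedulers.*

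We prove hardness in Lemma 1 and membership in Lemma 2.

*Machines.* Our Turing machines are deterministic and have one two-way infinite tape. A configuration is a map $\mathbb Z\to\Gamma$, where $\Gamma$ is a finite alphabet and the symbol in the scanned cell also records the control state. We may assume that a machine halts with one of two special symbols, $\mathsf{acc}$ or $\mathsf{rej}$, in cell $0$, and then repeats its configuration. The head moves at most one cell per step, so there is a fixed $f:\Gamma^3\to\Gamma$ such that every run $C_0,C_1,\dots$ satisfies

$$C_{i+1}(j)=f\bigl(C_i(j-1),\,C_i(j),\,C_i(j+1)\bigr).\tag{1}$$

**Lemma 1.** *The indexed problem is NEXP-hard for either kind of scheduler, even with one thread, one location and all costs zero.*

*Proof.* Let $A\in\mathrm{NEXP}$. By the certificate definition of NEXP, there is a machine with the following property. For a word $w$ and suitable numbers $K,T$ of the form $2^{\mathrm{poly}(|w|)}$, it halts within $T$ steps on every input $w\#y$ with $y\in\{0,1\}^K$, and it accepts one of these inputs iff $w\in A$. Let $\Gamma_j$ be the set of symbols that cell $j$ can hold initially. This is $\{0,1\}$ for the cells of $y$, and a singleton for every other cell.

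*Tables.* Let $D=\{0,\dots,T\}\times\{-T,\dots,T\}$. Call a table $F:D\to\Gamma$ *valid* if

- (a) $F(0,j)\in\Gamma_j$ for $|j|\le T$;
- (b) $F(i+1,j)=f(F(i,j-1),F(i,j),F(i,j+1))$ whenever all four positions lie in $D$;
- (c) $F(T,0)=\mathsf{acc}$.

An accepting run restricts to a valid table. Conversely, row $0$ of a valid table agrees with the initial configuration $C_0$ for some $y$. Induction on $i$, using (1) and (b), gives $F(i,j)=C_i(j)$ for $|j|\le T-i$. By (c), this run accepts. Hence a valid table exists iff $w\in A$.

*The partial program.* The thread has an input $x$ over $D$ and four local records $r_1,\dots,r_4$ over $D\times\Gamma$, each initially $((T,0),\mathsf{acc})$. Its only location carries the self-loops

```
for v in D, a in Γ:
    when x = v do (r1, r2, r3, r4) := ((v,a), r1, r2, r3)
```

All costs and $\lambda$ are $0$. A state is bad if its records, read as table entries, violate (a), (b) or (c). That is, one of the following holds:

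- $r_1=((0,j),a)$ with $a\notin\Gamma_j$;
- $r_1,\dots,r_4$ have positions $(i+1,j),(i,j-1),(i,j),(i,j+1)$ and symbols $a_1,\dots,a_4$ with $a_1\ne f(a_2,a_3,a_4)$;
- $r_1=((T,0),a)$ with $a\ne\mathsf{acc}$.

Positions have polynomially many bits, $f$ is fixed, and the tape splits into at most $|w|+4$ intervals on which $\Gamma_j$ is constant. So these cases form a guard $\mathit{Bad}$ of polynomial size, and the instance can be written in polynomial time.

*Correctness.* An allowed program keeps exactly one symbol $a=F(v)$ for each $v$. The allowed programs thus correspond to the tables $F$.

If $F$ is valid, every record is always an entry of $F$; initially this holds by (c). No bad state is reachable, and the value is $0$.

If $F$ is invalid, some violation involves at most four positions. Supplying them as inputs, in reverse order, reaches a bad state, and the value is $\infty$.

With one thread the scheduler has no choice of thread, so the argument covers both kinds of scheduler. □

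**Lemma 2.** *The indexed problem is in NEXP for either kind of scheduler.*

*Proof.* Expand the indices and guess a subset of the exponentially many transitions. Check that it is an allowed program by going through all locations and valuations. Write out its MDP, which takes exponential time. Reject if $B$ is reachable. Otherwise compute the value by Theorem 1 and compare it with $\lambda$. □

This completes the proof of Theorem 2. The next two remarks show that it does not depend on two of our conventions.

*Remark 1.* Safety can be expressed by an assertion, as in the reduction of [3]. Conjoin $\neg\mathit{Bad}$ to the guards in Lemma 1, add a transition with guard $\mathit{Bad}$ to an error location, and let $B$ consist of the states at that location.

*Remark 2.* Suppose that removing transitions from a nondeterministic location may leave none enabled. Then Lemma 1 must also exclude partial tables. Add a new initial location whose only transition leads to the old one at cost $1$. A total table pays this cost once, so its value is unchanged. If $F(v)$ is undefined, always supplying $v$ makes the execution restart at bounded intervals, so the value is positive. In our upper bounds, only the test for being allowed changes.

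## 4 Partial Programs with Listed Transitions

We now show what happens without indices.

**Theorem 3.** *For listed instances, the partial-program resolution decision problem is PSPACE-complete for nondeterministic schedulers and EXP-complete for probabilistic schedulers.*

We treat the two cases in separate lemmas. Both upper bounds use the fact that an allowed program is now described by polynomially many bits, one for each transition.

**Lemma 3.** *The listed problem is PSPACE-complete for nondeterministic schedulers.*

*Proof.* *(Membership.)* Enumerate the allowed programs in polynomial space. The MDP of each is a weighted graph with $N\le2^{\mathrm{poly}}$ vertices, whose edges can be tested in polynomial space.

The value exceeds $\lambda$ iff one can reach either $B$ or a cycle of length at most $N$ with mean cost above $\lambda$. Indeed, such a cycle can be repeated forever. Conversely, every finite path decomposes into simple cycles and fewer than $N$ further edges.

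A witness can be guessed one vertex at a time. We store the current vertex, the start of the cycle, a step counter, and the accumulated cost over a common denominator. This takes polynomial space, and NPSPACE = PSPACE [14].

*(Hardness.)* Take a machine that decides a PSPACE language and, on input $w$, uses only cells $-m,\dots,m$, where $m\ge|w|$ is polynomial in $|w|$. One thread stores these cells in variables, initialized to $C_0$. Its only transition updates them simultaneously by (1), treating the cells outside as blank. A state is bad if cell $0$ holds $\mathsf{rej}$. With all costs zero, the value is at most $0$ iff $w$ is accepted. □

**Lemma 4.** *The listed problem is EXP-complete for probabilistic schedulers.*

*Proof.* *(Membership.)* Run the check of Lemma 2 on each of the exponentially many subsets of transitions.

*(Hardness.)* Take a machine that decides $A\in\mathrm{EXP}$ within $T=2^{\mathrm{poly}(|w|)}$ steps, and let $C_0,C_1,\dots$ be its run on $w$. We use three threads, named $d\in\{-1,0,1\}$, and the uniform scheduler. Thread $d$ has an input $x_d$ over $\Gamma^3$. The global variables are:

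- a triple $(i,j,a)\in D\times\Gamma$, with $D$ as in Lemma 1, read as the *claim* $C_i(j)=a$ and initially $(T,0,\mathsf{rej})$;
- a triple $b=(b_{-1},b_0,b_1)\in\Gamma^3$, with any initial value;
- a bit $p$, initially $0$.

The policy justifies a claim by naming the three preceding symbols, and the scheduler then challenges one of them. Thread $d$ has one location with the following self-loops, whose costs are charged by a one-state automaton $W$.

| Guard | Assignment | Cost |
|---|---|---|
| $p=0,\ i>0$ | $(b,p):=(x_d,1)$ | $0$ |
| $p=1,\ f(b)=a$ | $(i,j,a,p):=(i-1,\,j+d,\,b_d,\,0)$ | $0$ |
| $p=1,\ f(b)\ne a$ | none | $-1$ |
| $p=0,\ i=0,\ a\ne C_0(j)$ | none | $-1$ |
| $p=0,\ i=0,\ a=C_0(j),\ j<T$ | none | $0$ |
| $p=0,\ i=0,\ a=C_0(j),\ j=T$ | none | $+1$ |

Set $B=\emptyset$ and $\lambda=0$. The instance can be written in polynomial time, since $C_0$ is blank outside the input. Reachable states satisfy $i\ge0$ and $|j|\le T-i$, so no assignment overflows. The guards partition the valuations, so there is only one allowed program and all threads are always active.

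Every execution eventually repeats one of the last four rows forever. Fix a policy, and let $\pi_+$ and $\pi_-$ be the probabilities of ending in a row of cost $+1$ and $-1$, respectively. Half of all steps are thread steps, so the expected cost is $(\pi_+-\pi_-)/2$. Reaching $j=T$ requires thread $1$ to make all $T$ challenges. Hence $\pi_+\le3^{-T}$.

If $w\notin A$, the initial claim is true. The policy that always supplies the true symbols has $\pi_-=0$ and $\pi_+=3^{-T}$, so the value is positive.

If $w\in A$, the initial claim is false. Consider any triple $b$ stored for a false claim with $i>0$. By (1), either $f(b)\ne a$, or $b_d\ne C_{i-1}(j+d)$ for some $d$. In the first case the execution ends in a row of cost $-1$. In the second, the next claim is false with probability at least $1/3$, because the challenging thread is drawn after $b$ is stored. A false claim with $i=0$ also ends in a row of cost $-1$.

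By induction on $i$, a false claim at level $i$ therefore leads to such a row with probability at least $3^{-i}$. So every policy has $\pi_-\ge3^{-T}\ge\pi_+$, and the value is at most $0$. □

*Remark 3.* For listed instances, NEXP-completeness for both kinds of scheduler holds iff PSPACE = NEXP. The classification in the erratum [4] is correct for nondeterministic schedulers. It extends to probabilistic schedulers, in the full model with input variables, iff PSPACE = EXP.

## 5 Conclusion

**Summary.** With indexed transitions, an allowed program can be an arbitrary table of exponential size, and four lookups suffice to expose any error in a computation written in that table. Together with the evaluation of one MDP, this gives NEXP-completeness for both kinds of scheduler. With listed transitions, allowed programs have short descriptions, and the complexity is that of evaluating a single program.

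**Future work.** Our lower bounds use the general safety conditions and performance automata of the model. We have not determined the complexity when both are confined to race or deadlock freedom and to the cost model of a particular architecture.
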